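# The randomness cost of quantum measurement compression with side information at the minimum communication rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum measurement compression with side information, Alice, Bob and Reference share a pure state on registers $A,B,R$, and Bob must obtain the outcome $C$ of a measurement on $A$ using shared randomness and a classical message. We ask how much randomness is saved if Bob may take his side information apart and rebuild it, as the usual error criterion permits. We work in finite dimensions, in the asymptotic and i.i.d. setting with vanishing error, and Alice need not keep her quantum register.

At the minimum communication rate $\mathrm I(R:C|B)$ we answer the question for every state and measurement. The optimal net randomness rate is $\mathrm H(C|RB)-\mathrm H(N|J)$ without feedback and $\mathrm H(C|RB)-\mathrm H(N|JC)$ with feedback. Here $J$ and $N$ are the classical and redundant parts of the Koashi–Imoto decomposition of $BC$ relative to $R$. In particular, the rate regions that have been regarded as optimal for these two tasks are not optimal. Without feedback, the gap is unbounded already for a state of three qubits.

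We also give a regularized formula for the whole trade-off between communication and randomness with feedback. Without feedback, the analogous formula is an outer bound, and it is tight wherever the two rates have a negative sum.

## 1 Introduction

Only a part of a measurement outcome is information about the measured system. The rest is noise, which two distant parties can draw from shared randomness. Winter [1] made this division quantitative by finding the communication and shared randomness needed to deliver the outcomes of many identical measurements to a receiver.

Wilde, Hayden, Buscemi and Hsieh [2] extended the problem to a receiver with quantum side information. They also introduced the version without feedback, where the sender need not learn the outcome. Anshu, Jain and Warsi [3] gave one-shot protocols. They recovered the rates of [2] without feedback by composing two steps: compress an auxiliary measurement, then extract shared randomness from its outcome.

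**The task:** Alice ($A$), Bob ($B$) and Reference ($R$) share many copies of a pure state $\Psi^0_{RAB}$. For a POVM $\{\Lambda_c\}$ on $A$, Alice and Bob must produce as many copies of
$$\Psi_{RBC}=\sum_c \mathrm{Tr}_A(\Lambda_c\Psi^0_{RAB})\otimes|c\rangle\langle c|_C,$$
with Bob holding $BC$. With feedback, Alice must also hold a copy of $C$. Let $q$ be the rate of communication from Alice to Bob. Let $s$ be the net rate of shared randomness, where randomness returned at the end is subtracted, as in [3].

The rate region given in [2] with feedback is
$$q\ge \mathrm I(R:C|B),\qquad q+s\ge \mathrm H(C|B).\tag{1}$$
Without feedback it is the union of the regions
$$q\ge \mathrm I(R:W|B),\qquad q+s\ge \mathrm I(RC:W|B),\tag{2}$$
over all POVMs $\{\Gamma_w\}$ and conditional distributions with $\Lambda_c=\sum_w p(c|w)\Gamma_w$.

In the protocols of [2, 3], Bob uses $B$ only to decode the message, and he measures it gently. The error criterion, however, tests only the final state ([3, Definition 3] and [4, Section 4]). Bob could discard a part of $B$ and prepare it again, or adjust $B$ to fit an outcome of his own choice. How much randomness does this freedom save? Two examples show that it matters.

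**Example 1 (without feedback):** Let $\Psi^0=(|000\rangle+|111\rangle)/\sqrt2$, $k\ge3$ and $\zeta=e^{2\pi i/k}$. For $c\in\mathbb Z_k$, set
$$\Lambda_c=\tfrac2k|v_c\rangle\langle v_c|,\qquad |v_c\rangle=(|0\rangle+\zeta^{-c}|1\rangle)/\sqrt2 .$$
The outcome is uniform, and it leaves $RB$ in the state $(|00\rangle+\zeta^c|11\rangle)/\sqrt2$. The operators $\Lambda_c$ have rank one and no two are proportional. So in any decomposition, each nonzero $\Gamma_w$ is proportional to exactly one $\Lambda_c$, and $C$ is a function of $W$. Hence (2) demands
$$q+s\ge \mathrm I(C:W|B)=\mathrm H(C|B)=\log k .$$

Now let Alice measure in the basis $|\pm\rangle$ and send the result. After a phase correction by Bob, $RB$ is in the state $(|00\rangle+|11\rangle)/\sqrt2$. Bob draws $c$ privately and applies $\mathrm{diag}(1,\zeta^c)$. This produces $\Psi_{RBC}$ exactly, with one bit of communication and no shared randomness. The message is uniform and independent of the output, so it can even be returned as shared randomness.

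**Example 2 (with feedback):** Let $AB$ be maximally entangled with local dimension $d$, and let $\Lambda_c=I/d$ for $c=1,\dots,d$. Then (1) demands $q+s\ge\log d$. But both parties can obtain $c$ by measuring in the Schmidt basis, after which Bob replaces $B$ by a maximally mixed state. This costs nothing.

Thus the sum bounds in (1) and (2) do not hold under this error criterion. Example 2 shows why: Bob's resources need only cover the entropy of Alice's outcome given his *initial* register, while the criterion fixes its entropy given his *final* register. The achievability results of [2, 3], the bound $q\ge \mathrm I(R:C|B)$ and the results without side information are unaffected.

**Our results:** All results concern finite dimensional registers and vanishing error. The Koashi–Imoto decomposition [5, 6] splits $BC$ into a classical label $J$, a quantum part, and a part $N$ that is uncorrelated with Reference and the quantum part once $J$ is given. Theorem 1 shows that at $q=\mathrm I(R:C|B)$, the least achievable $s$ is
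$$\mathrm H(C|RB)-\mathrm H(N|J)\ \text{ without feedback},\qquad \mathrm H(C|RB)-\mathrm H(N|JC)\ \text{ with feedback}.$$
At this communication rate, feedback therefore costs exactly $\mathrm H(C|J)$ bits of net randomness per copy.

Theorem 2 treats larger communication rates. It gives a regularized formula for the entire region with feedback, and for the part $q+s<0$ of the region without feedback. Corollary 1 shows that (1) and (2) fail on open sets of states. It also shows that (1) is correct for rank-one measurements, and whenever $\Psi^0_{AB}$ is separable.

**Techniques:** For achievability we keep the composition of [3] and insert a step between compression and extraction, in which Bob resamples $N$ privately. Given what the parties must output, the old value of $N$ is then pure noise known to both of them.

For the converse, minimal communication forces Bob's workspace to be almost independent of Reference, conditioned on his output. We combine the recovery theorem of Fawzi and Renner [7] with the Koashi–Imoto theorem to show that the workspace is then correlated with the non-redundant output only through $J$. The estimate does not depend on the size of the workspace, so it can be applied to one copy at a time.

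**Connection with earlier work:** For classical sources without side information, our formula without feedback reduces to the necessary conditional entropy of Cuff [8]. Decoders that use side information to generate their output are standard in classical channel simulation [9].

The Koashi–Imoto decomposition governs the compression of mixed states, and our converse adapts the decoupling idea of Khanian and Winter [10]. In their setting the protocol is itself a channel that nearly preserves the state, whereas we have to construct such a channel. Polloreno [11] uses the same decomposition to decide when visible compression attains the Holevo rate.

The regularized formula in Theorem 2 has the form known for channel simulation with qubits and ebits [12, 13]. Our contribution there is to reach it with classical resources.

## 2 Quantum information theory

Registers are finite dimensional, measurements have finitely many outcomes, and logarithms are in base $2$. We write $\mathrm H$ for von Neumann or Shannon entropy, $\mathrm I$ for (conditional) mutual information, $\Delta$ for trace distance and $\mathrm P$ for purified distance. Both distances obey the triangle inequality and are monotone under channels, and $\Delta\le\mathrm P$. Identity maps are left implicit.

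By $r$ bits of shared randomness we mean a uniform string in $\{0,1\}^r$ held by both parties. Converting between uniform variables on different alphabets costs $o(n)$ bits and vanishing error, so we ignore rounding.

**Fact 1** (Uhlmann's theorem, [14]). Given states $\varphi_{XE}$ and $\rho_X$, there is an extension $\rho_{XE}$ with $\mathrm P(\varphi_{XE},\rho_{XE})=\mathrm P(\varphi_X,\rho_X)$. Every extension of a state is obtained from a purification by a channel on the purifying register. In particular, every decomposition $\Psi_{RB}=\sum_wp(w)\sigma^w_{RB}$ is produced by some POVM on the register $A$ of $\Psi^0$.

**Fact 2** (Continuity, [15]). If $\Delta(\varphi_{XE},\rho_{XE})\le t\le1$, then
$$|\mathrm H(X|E)_\varphi-\mathrm H(X|E)_\rho|\le 2t\log|X|+g(t),$$
where $g(t)=(1+t)\log(1+t)-t\log t$ is concave and tends to $0$ with $t$. In particular, a vanishing perturbation changes the entropy of a register of dimension $2^{O(n)}$ by $o(n)$.

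**Fact 3** (Recovery, [7]). For every state $\varphi_{RSG}$ there is a channel $\mathcal R:S\to SG$ with
$$\mathrm P\big(\varphi_{RSG},\mathcal R(\varphi_{RS})\big)^2\le1-2^{-\mathrm I(R:G|S)_\varphi}.$$

**Fact 4** (Koashi–Imoto decomposition, [5, 6]; see [10, Theorem 1]). For every state $\Psi_{RX}$ there is a decomposition
$$\mathrm{supp}(\Psi_X)=\bigoplus_j\mathcal H_{N_j}\otimes\mathcal H_{Q_j},\qquad \Psi_{RX}=\bigoplus_jp(j)\,\omega^j_{N_j}\otimes\rho^j_{RQ_j},$$
with the following property. If a channel on $X$ preserves $\Psi_{RX}$, then each of its Stinespring isometries acts on $\mathrm{supp}(\Psi_X)$ as $\bigoplus_jU_j\otimes I_{Q_j}$, where $U_j:N_j\to N_jE$ satisfies $\mathrm{Tr}_E(U_j\omega^jU_j^\dagger)=\omega^j$.

The next three facts concern many copies of a state. Rates are per copy and hold up to $o(1)$, errors vanish, and all communication is from Alice to Bob.

**Fact 5** (Measurement compression, [3, Theorem 2]; see also [2]). For any POVM $\{\Lambda_c\}$, Alice and Bob can turn $\Psi^0_{RAB}$ into
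$$\sum_c\sqrt{\Lambda_c}\,\Psi^0_{RAB}\sqrt{\Lambda_c}\otimes|c,c\rangle\langle c,c|,$$
with Alice keeping $A$ and each party holding a copy of $c$. They use $\mathrm I(R:C|B)$ bits of communication and $\mathrm H(C|RB)$ bits of shared randomness.

**Fact 6** (Randomness extraction, [16]). If $W$ is classical in $\tau_{WG}$, there are functions of $W^n$ that output $\mathrm H(W|G)_\tau$ bits per copy, uniform and independent of $G^n$.

**Fact 7** (State merging [17] and state redistribution [18]). Let $\tau_{RA'LB}$ be pure, with Alice holding $A'L$ and Bob holding $B$. The register $L$ can be passed to Bob, preserving the global state, in either of two ways.

(a) If $\mathrm H(L|B)<0$, by classical communication at a finite rate and with no preshared resource. This produces $-\mathrm H(L|B)$ ebits.

(b) By sending $\frac12\mathrm I(R:L|B)$ qubits, with a net consumption of $\mathrm H(L|B)-\frac12\mathrm I(R:L|B)$ ebits. On $\ell$ copies this protocol starts with $O(\ell)$ ebits.

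## 3 A stability lemma for the post-measurement state

Apply Fact 4 to $\Psi_{RBC}$ with $X=BC$. Measuring $C$ preserves this state. Hence the projector $I_B\otimes|c\rangle\langle c|$ acts on $\mathrm{supp}(\Psi_{BC})$ as $\bigoplus_j\Pi^j_c\otimes I_{Q_j}$, and $\sum_c\Pi^j_c\omega^j\Pi^j_c=\omega^j$. For each $j$, the $\Pi^j_c$ are therefore orthogonal projectors that sum to the identity and commute with $\omega^j$.

Choose an eigenbasis $\{|\nu\rangle\}$ of $\omega^j$, with eigenvalues $p(\nu|j)$, such that each $|\nu\rangle$ lies in the range of one projector $\Pi^j_{c(j,\nu)}$. The subspace $|\nu\rangle\otimes\mathcal H_{Q_j}$ then lies in $\mathcal H_B\otimes|c(j,\nu)\rangle$. This defines isometries $V_{j\nu}:Q_j\to B$ with
$$\Psi_{RBC}=\sum_{j,\nu}p(j,\nu)\,V_{j\nu}\rho^j_{RQ_j}V_{j\nu}^\dagger\otimes|c(j,\nu)\rangle\langle c(j,\nu)|_C .\tag{3}$$
The terms have mutually orthogonal supports on $BC$. From now on, $(J,N)$ denotes a pair of classical random variables with distribution $p(j,\nu)$, and $C=c(J,N)$.

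Let $S$ be the register with Hilbert space $\bigoplus_j\mathcal H_{Q_j}$, and let $\rho_{RS}=\bigoplus_jp(j)\rho^j_{RQ_j}$. By (3),
$$\mathrm H(BC)_\Psi=\mathrm H(S)_\rho+\mathrm H(N|J),\qquad \mathrm I(R:BC)_\Psi=\mathrm I(R:S)_\rho .\tag{4}$$

We use three channels, each of which begins by measuring the block label $j$.

- $\mathcal A:BC\to S$ then discards $N_j$. Outside $\mathrm{supp}(\Psi_{BC})$ it outputs a fixed state.
- $\mathcal B:S\to BC$ then appends $\omega^j$.
- $\mathcal M:S\to S$ then replaces the content of $Q_j$ by $\rho^j_{Q_j}$.

They satisfy $\mathcal A(\Psi_{RBC})=\rho_{RS}$, $\mathcal B(\rho_{RS})=\Psi_{RBC}$ and $\mathcal M(\rho_S)=\rho_S$.

**Claim 1.** A channel $\mathcal T$ on $S$ that preserves $\rho_{RS}$ fixes every operator supported on a single block $\mathcal H_{Q_j}$.

*Proof.* Let $\chi$ be a pure state on $Q_j$. The channel $\mathcal B\mathcal T\mathcal A$ preserves $\Psi_{RBC}$, so by Fact 4 it fixes $\omega^j\otimes\chi$. Applying $\mathcal A$ gives $\mathcal A\mathcal B(\mathcal T(\chi))=\chi$. Now $\mathcal A\mathcal B$ is the pinching onto the blocks. Thus $\mathcal T(\chi)$ has no weight outside block $j$, is unchanged by the pinching, and equals $\chi$. Pure states span all operators on the block. ∎

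**Lemma 1.** For every $\eta>0$ there is a $\delta>0$, depending only on $\eta$ and $\rho_{RS}$, such that the following holds for every register $G$. If a state $\varphi_{RSG}$ satisfies $\Delta(\varphi_{RS},\rho_{RS})\le\delta$ and $\mathrm I(R:G|S)_\varphi\le\delta$, then
$$\Delta\big(\varphi_{SG},\mathcal M(\varphi_{SG})\big)\le\eta .$$

*Proof.* Suppose not. Then there are states $\varphi^t_{RSG_t}$, for $t=1,2,\dots$, that satisfy the hypotheses with $\delta=1/t$ and violate the conclusion. By Fact 3, there are channels $\mathcal R_t:S\to SG_t$ with
$$\Delta\big(\varphi^t,\mathcal R_t(\rho_{RS})\big)\to0 .\tag{5}$$
The maps $\mathcal T_t=\mathrm{Tr}_{G_t}\circ\mathcal R_t$ lie in the compact set of channels on $S$. Pass to a subsequence along which they converge to a channel $\mathcal T$. By (5), $\mathcal T$ preserves $\rho_{RS}$.

Let $\chi^j$ be a purification of $\rho^j_{Q_j}$. Claim 1 gives $\mathcal T_t(\chi^j)\to\chi^j$. Every extension of a pure state is a product state, so Fact 1 provides states $\xi^{j,t}_{G_t}$ with
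$$\mathrm P\big(\mathcal R_t(\chi^j),\chi^j\otimes\xi^{j,t}\big)\to0 .$$
Trace out the purifying register, average over $j$ and use (5). This gives
$$\Delta\Big(\varphi^t_{SG_t},\ \sum_jp(j)\rho^j_{Q_j}\otimes\xi^{j,t}_{G_t}\Big)\to0 .$$
The second state is fixed by $\mathcal M$. Hence $\Delta(\varphi^t_{SG_t},\mathcal M(\varphi^t_{SG_t}))\to0$, a contradiction. ∎

## 4 The randomness cost at the minimum communication rate

We treat both tasks together. Let $F$ be Alice's record of the outcome: a copy of $C$ with feedback, and a constant without feedback. The target state is written $\Psi_{RBCF}$.

**Definition 1.** An $(m,r_1,r_2,\varepsilon)$-protocol consists of

- $r_1$ bits of shared randomness in registers $K_AK_B$,
- an encoding channel $AK_A\to MFT_A$ with classical outputs, where $M$ has $m$ bits, and
- a decoding channel $BMK_B\to BCT_B$ with $C$ and $T_B$ classical,

such that the final state is within purified distance $\varepsilon$ of $\Psi_{RBCF}\otimes\kappa_{T_AT_B}$, where $\kappa$ is $r_2$ bits of shared randomness.

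A pair $(q,s)$ is *achievable* if there are protocols for $n$ copies with $\varepsilon\to0$, $r_1,r_2=O(n)$, $m\le nq+o(n)$ and $r_1-r_2\le ns+o(n)$.

Requiring $C,F,T_A,T_B$ to be classical is no restriction, since measuring them cannot increase the error.

**Theorem 1.** Fix a pure state $\Psi^0_{RAB}$, a POVM $\{\Lambda_c\}$ on $A$, and either choice of $F$. Set
$$q_0=\mathrm I(R:C|B)_\Psi,\qquad s_0=\mathrm H(C|RB)_\Psi-\mathrm H(N|JF).$$
Every achievable pair has $q\ge q_0$, and $(q_0,s)$ is achievable if and only if $s\ge s_0$. If no randomness may be returned ($r_2=0$), the least randomness rate at $q_0$ is $\max\{s_0,0\}$.

In Example 1 there is one block and $N=C$. So $q_0=1$, and $s_0$ is $-1$ without feedback and $\log k-1$ with feedback. The protocol given there is optimal.

*Outline of the proof:* Alice measures the finer variable $(J,N)$, which costs no more to compress than $C$. Bob resamples $N$, and the parties extract randomness from its old value. For the converse, we bound the entropy of everything Bob holds before decoding. It is at most $n\mathrm H(B)+m+r_1$, and Lemma 1 shows that it is at least $n\mathrm H(S)+n\mathrm H(F|J)+r_2-o(n)$. The last sentence of the theorem follows from Claim 2(b), proved at the end of this section.

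### 4.1 An achievability bound

The following extends the composition of [3] to decoders that act on $B$.

**Lemma 2.** Let a POVM on $A$ produce the state $\sigma_{RBW}=\sum_wp(w)\sigma^w_{RB}\otimes|w\rangle\langle w|$. Let $\mathcal D_w:B\to BC$ be channels and $f$ a function such that
$$\tau_{RBCFW}=\sum_wp(w)\,\mathcal D_w(\sigma^w_{RB})\otimes|f(w)\rangle\langle f(w)|_F\otimes|w\rangle\langle w|_W$$
has marginal $\Psi_{RBCF}$. Then the following pair is achievable:
$$\big(\mathrm I(R:W|B)_\sigma,\ \ \mathrm H(W|RB)_\sigma-\mathrm H(W|RBCF)_\tau\big).$$

*Proof.* The parties compress the measurement of $W$ using Fact 5. On each copy, Bob applies $\mathcal D_w$ and Alice computes $f(w)$. Up to vanishing error they now have $\tau^{\otimes n}$, and both know $W^n$. Each applies to $W^n$ the function from Fact 6 with $G=RBCF$, and returns the result as shared randomness. ∎

*Proof that $(q_0,s_0)$ is achievable.*

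**1. The measurement:** Let $w=(j,\nu)$ and $\sigma^w=V_{j\nu}\rho^jV_{j\nu}^\dagger$. By (3) these states average to $\Psi_{RB}$, so Fact 1 gives a POVM that produces them. The orthogonality in (3) gives $\mathrm H(BW)_\sigma=\mathrm H(BC)_\Psi$ and $\mathrm H(RBW)_\sigma=\mathrm H(RBC)_\Psi$. Hence
$$\mathrm I(R:W|B)_\sigma=q_0,\qquad \mathrm H(W|RB)_\sigma=\mathrm H(C|RB)_\Psi .$$

**2. The decoder:** Let $f(w)$ be the value of $F$ determined by $(j,\nu)$. The channel $\mathcal D_w$ first inverts $V_{j\nu}$, acting arbitrarily outside its range. It then draws $\nu'$ from the distribution of $N$ given $J=j$ and $F=f(w)$, applies $V_{j\nu'}$, and outputs $c(j,\nu')$.

**3. Analysis:** The triple $(J,N',F)$ has the same distribution as $(J,N,F)$, so $\tau_{RBCF}=\Psi_{RBCF}$ by (3). The state of $RBCF$ given $w$ depends only on $(j,f(w))$, and different values of this pair give orthogonal states. Therefore
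$$\mathrm H(W|RBCF)_\tau=\mathrm H(W|JF)=\mathrm H(N|JF).$$
Lemma 2 now gives the pair $(q_0,s_0)$. ∎

### 4.2 A converse bound

Consider a protocol for $n$ copies, and let $Z=B^nMK_B$ be Bob's registers just before decoding. Alice's operation does not change the state of $R^nB^nK_B$, and $M$ is classical. Subadditivity and the chain rule give
$$\mathrm H(Z)\le n\mathrm H(B)_\Psi+m+r_1,\qquad \mathrm I(R^n:Z)\le n\,\mathrm I(R:B)_\Psi+m .\tag{6}$$
Data processing and Fact 2 give $\mathrm I(R^n:Z)\ge n\,\mathrm I(R:BC)_\Psi-o(n)$. This recovers the known bound $q\ge q_0$.

*Proof that achievability of $(q_0,s)$ implies $s\ge s_0$.*

**1. Quantum states and registers:** Let $Y=F^nT_A$ be Alice's output. After decoding, Bob can compute his own version $Y'$ of it from $C^nT_B$. Let him store $Y'$ and then apply $\mathcal A^{\otimes n}$ to $B^nC^n$.

Dilate all of Bob's operations to an isometry $Z\to S^nG$, with $Y'$ a subregister of $G$. Let $\varphi$ be the resulting state of $R^nS^nGY$. Then $\Delta(\varphi_{R^nS^n},\rho_{RS}^{\otimes n})\le\varepsilon$. Write $G_i$ for $G$ together with all $S_{i'}$, $i'\ne i$.

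**2. Most copies satisfy the hypotheses of Lemma 1:** The registers $R_i$ are in a product state. By the chain rule, (6) and (4),
$$\sum_i\mathrm I(R_i:S^nG)_\varphi\le\mathrm I(R^n:Z)\le n\,\mathrm I(R:S)_\rho+o(n).$$
Fact 2 gives $\mathrm I(R_i:S_i)_\varphi\ge\mathrm I(R:S)_\rho-o(1)$, uniformly in $i$. Subtracting,
$$\frac1n\sum_i\mathrm I(R_i:G_i|S_i)_\varphi\to0 .$$
The terms are non-negative, so for each $\delta>0$ only a vanishing fraction of them exceed $\delta$.

Let $\mathcal M_i$ be $\mathcal M$ acting on $S_i$, and set $t_i=\Delta(\varphi_{S^nG},\mathcal M_i(\varphi_{S^nG}))$. By Lemma 1, for each $\eta>0$ only a vanishing fraction of the $t_i$ exceed $\eta$. Hence $\bar t=\frac1n\sum_it_i\to0$.

**3. Replacing the copies one at a time:** Let $\varphi^{(0)}=\varphi$ and $\varphi^{(i)}=\mathcal M_1\cdots\mathcal M_i(\varphi)$. By monotonicity, $\varphi^{(i)}$ and $\varphi^{(i-1)}$ are within trace distance $t_i$ on $S^nG$. They have the same marginal on $G_i$. Their entropies on $S^nG$ therefore differ only through $\mathrm H(S_i|G_i)$, to which Fact 2 applies. Summing over $i$ and using the concavity of $g$,
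$$\mathrm H(Z)=\mathrm H(S^nG)_\varphi\ge\mathrm H(S^nG)_{\varphi^{(n)}}-n\big(2\bar t\log|S|+g(\bar t)\big).\tag{7}$$

**4. The entropy after replacement:** Let $J^n$ be the labels measured by the channels $\mathcal M_i$. Given $J^n$, the register $S^n$ in $\varphi^{(n)}$ is uncorrelated with $G$, and different labels give orthogonal states of $S^n$. So in this state,
$$\mathrm H(S^nG)=\mathrm H(S^n)+\mathrm H(G|J^n).$$
Since $\mathcal M$ fixes $\rho_S$, the marginal on $S^n$ is within $\varepsilon$ of $\rho_S^{\otimes n}$. Thus $\mathrm H(S^n)\ge n\mathrm H(S)_\rho-o(n)$. Since $Y$ is classical,
$$\mathrm H(G|J^n)\ge\mathrm I(G:Y|J^n)\ge\mathrm I(Y':Y|J^n).$$
The distribution of $(J^n,Y,Y')$ is within $\varepsilon$ of the one obtained from the ideal output. There $Y'=Y$ and $\mathrm H(Y|J^n)=n\mathrm H(F|J)+r_2$. The alphabets have size $2^{O(n)}$, so Fact 2 gives
$$\mathrm H(S^nG)_{\varphi^{(n)}}\ge n\mathrm H(S)_\rho+n\mathrm H(F|J)+r_2-o(n).\tag{8}$$

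**5. Conclusion:** Combining (6), (7) and (8),
$$q_0+s\ge\mathrm H(S)_\rho+\mathrm H(F|J)-\mathrm H(B)_\Psi=\mathrm H(C|B)_\Psi-\mathrm H(N|JF).$$
The equality uses (4) and the fact that $F$ is a function of $(J,N)$. Since $\mathrm H(C|B)-q_0=\mathrm H(C|RB)$, we obtain $s\ge s_0$. ∎

**Remark 1.** The initial shared resource enters only through (6). The converse therefore still holds if the $r_1$ shared bits are replaced by $r_1$ ebits.

### A claim used in the theorem

Part (b) below is the recycling argument of [3, Theorem 2].

**Claim 2.** (a) If $(q,s)$ is achievable, so is every $(q',s')$ with $q'\ge q$ and $q'+s'\ge q+s$.

(b) An achievable pair $(q,s)$ can be achieved with $r_1\le n\max\{s,0\}+o(n)$ and $r_2\le n\max\{-s,0\}+o(n)$.

(c) The set of achievable pairs is closed.

*Proof.* (a) Alice uses the extra communication to send fresh random bits, which both parties add to the returned randomness.

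(b) Let $\ell=\lfloor n/k\rfloor$, and let the protocol for $\ell$ copies have parameters $(m',r_1',r_2',\varepsilon_\ell)$. Let $k=o(n)$ tend to infinity slowly enough that $k\varepsilon_\ell\to0$. Run this protocol on $k$ blocks in turn, adding the returned randomness to a common stock. An initial stock of $r_1'+k\max\{r_1'-r_2',0\}$ bits suffices, and $r_1'=O(\ell)=o(n)$. By the triangle inequality the error is at most $k\varepsilon_\ell$. Alice measures the fewer than $k$ remaining copies and sends their outcomes. Surplus randomness is discarded.

(c) By (b), the constants in $r_1,r_2=O(n)$ can be kept bounded along a convergent sequence of achievable pairs. A diagonal sequence of protocols achieves the limit. ∎

## 5 Trading communication for randomness

Call a state $\tau_{R^nB^nC^nF^nE}$ an *$n$-extension* if $F^n$ is classical in $\tau$ and tracing out $E$ gives $\Psi_{RBCF}^{\otimes n}$. Define
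$$q(\tau)=\tfrac1n\mathrm I(R^n:C^nE|B^n)_\tau,\qquad h(\tau)=\tfrac1n\mathrm H(C^nE|B^n)_\tau .$$
Let $\mathcal O$ be the closure of the set of pairs with $q\ge q(\tau)$ and $q+s\ge h(\tau)$, for some $n$ and some $n$-extension $\tau$. This set depends on the choice of $F$. It is convex, because tensor products of extensions are extensions.

**Theorem 2.** For every pure state $\Psi^0_{RAB}$ and every POVM on $A$, the following hold.

1. With or without feedback, every achievable pair lies in $\mathcal O$.
2. With feedback, every pair in $\mathcal O$ is achievable.
3. Without feedback, every pair in $\mathcal O$ with $q+s<0$ is achievable.

The achievability parts use the entanglement that the parties already have in $\Psi^0$.

**Lemma 3.** In the setting of Fact 7, suppose $\mathrm H(L|B)<0$. With no preshared resource, Alice can pass $L$ to Bob using $\mathrm I(R:L|B)$ classical bits per copy. The parties also gain $\mathrm I(R:L|B)-\mathrm H(L|B)$ bits of shared randomness per copy, independent of the final state.

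*Proof.* Run Fact 7(b) on $\ell$ copies and teleport the qubits. This sends $\ell\,\mathrm I(R:L|B)+o(\ell)$ classical bits. It needs $O(\ell)$ ebits at the start and increases their number by $-\ell\,\mathrm H(L|B)-o(\ell)>0$. The messages of teleportation are uniform and independent of all the remaining registers, so both parties keep them as shared randomness.

Repeat this on $k$ blocks, reusing the ebits. As in Claim 2, let $k\to\infty$ slowly enough that the total error vanishes. Obtain the first $O(\ell)$ ebits by applying Fact 7(a) to $O(\ell)$ further copies, and treat any leftover copies in the same way. These copies form a vanishing fraction of the total. At the end, measure the accumulated ebits to get $-\mathrm H(L|B)$ more shared bits per copy. ∎

*Proof of Theorem 2.*

**1. The outer bound:** Dilate Bob's decoder to an isometry $Z\to B^nC^nT_BE$ with $\log|E|=O(n)$. By Fact 1, the final state including $E$ is within $\varepsilon$ of an extension $\tau$ of the ideal output. Measuring $F^nT_A$ changes neither the actual state nor the ideal output, so we may take these registers to be classical in $\tau$. Then
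$$\tau=2^{-r_2}\sum_t\tau^t\otimes|t,t\rangle\langle t,t|_{T_AT_B},$$
where each $\tau^t$ is an $n$-extension. Let $\bar q$ and $\bar h$ be the averages of $q(\tau^t)$ and $h(\tau^t)$ over $t$. We have
$$\mathrm H(B^nC^nT_BE)_\tau=r_2+n\mathrm H(B)_\Psi+n\bar h,\qquad \mathrm I(R^n:B^nC^nT_BE)_\tau=n\,\mathrm I(R:B)_\Psi+n\bar q .$$
By Fact 2, the left sides are within $o(n)$ of $\mathrm H(Z)$ and $\mathrm I(R^n:Z)$. So (6) gives $q\ge\bar q-o(1)$ and $q+s\ge\bar h-o(1)$. Since $\mathcal O$ is closed and convex, it contains $(q,s)$.

**2. With feedback:** By Claim 2, it suffices to achieve $q=q(\tau)$ and $q+s=h(\tau)$ for each $n$-extension $\tau$. Treating $n$ copies as one, we may assume $n=1$. Then
$$\tau=\sum_cp(c)\,\tau^c_{RBE}\otimes|c,c\rangle\langle c,c|_{CF},$$
$$q(\tau)=q_0+\mathrm I(R:E|BC)_\tau,\qquad h(\tau)=\mathrm H(C|B)_\Psi+\mathrm H(E|BC)_\tau .$$
If $\mathrm H(E|BC)_\tau\ge0$, the pair is achievable by Fact 5 and Claim 2(a).

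Otherwise, first run the protocol of Fact 5. Given $c$, its target state on $RAB$ purifies $\tau^c_{RB}$. By an operation controlled on $F$, Alice turns it into a purification $|\tau^c\rangle_{RA'BE}$ of $\tau^c_{RBE}$. The joint state is now a marginal of
$$\sum_c\sqrt{p(c)}\,|c\rangle_{R'}|c\rangle_F|c\rangle_C|\tau^c\rangle_{RA'BE}.$$
Apply Lemma 3 to this pure state with $L=E$, where Reference holds $RR'$, Alice keeps $A'F$ and Bob holds $BC$. Once $F$ is traced out, $R'$ is a classical copy of $C$, so $\mathrm I(RR':E|BC)=\mathrm I(R:E|BC)_\tau$. The total rates are
$$q=q_0+\mathrm I(R:E|BC)_\tau,\qquad s=\mathrm H(C|RB)_\Psi-\mathrm I(R:E|BC)_\tau+\mathrm H(E|BC)_\tau ,$$
as required. Finally $A'$ and $E$ are discarded. All messages go from Alice to Bob, so they can be sent as one.

**3. Without feedback:** A pair in $\mathcal O$ with $q+s<0$ is a limit of pairs that come from extensions with $h(\tau)<0$. By Claim 2 it suffices to treat such a $\tau$, and again we may assume $n=1$. By Fact 1, Alice can turn $\Psi^0$ into a purification of $\tau$ in which she holds $CE$ and the purifying register. Lemma 3 with $L=CE$ achieves $q=q(\tau)$ and $q+s=h(\tau)$. ∎

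**Comparison with previous work:** We can now say when (1) is correct, and show that the failure of (1) and (2) does not depend on exact symmetry.

**Corollary 1.** (a) With feedback, (1) is the achievable region if and only if $\mathrm H(E|B^nC^n)_\tau\ge0$ for all $n$ and all $n$-extensions $\tau$. This holds if every $\Lambda_c$ has rank one, and also if $\Psi^0_{AB}$ is separable.

(b) With feedback, if $\mathrm H(R|C)_\Psi<\mathrm H(B|C)_\Psi$ and $\mathrm H(C|RB)_\Psi>0$, then some achievable pair with $s>0$ violates (1).

(c) Without feedback, if $\mathrm H(A|B)_{\Psi^0}<0$, then $(\mathrm I(R:A)_{\Psi^0},0)$ is achievable. This pair violates (2) if the $\Lambda_c$ have rank one, no two are proportional, and $\mathrm I(R:A)_{\Psi^0}<\mathrm H(C|B)_\Psi$.

*Proof.* (a) The equivalence follows from Theorem 2, since $q(\tau)\ge q_0$ and $h(\tau)=\mathrm H(C|B)+\frac1n\mathrm H(E|B^nC^n)_\tau$. For a rank-one POVM, $R^nB^n$ is pure given $C^n$, and so it is uncorrelated with $E$ given $C^n$. For separable $\Psi^0_{AB}$, note that $\tau$ arises from a channel on $A^n$ whose output $C^n$ is classical. In both cases $\tau_{EB^nC^n}$ is separable between $E$ and $B^nC^n$, so its conditional entropy is non-negative.

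(b) Let $E$ be the register $A$ in the state of Fact 5. Then $\mathrm H(E|BC)=\mathrm H(R|C)-\mathrm H(B|C)<0$, so some achievable pair has $q+s<\mathrm H(C|B)$. Mix it, with small weight, into the pair $(q_0,\mathrm H(C|RB))$.

(c) Apply Lemma 3 with $L=A$, and let Bob perform the measurement himself. For a pure state, $\mathrm I(R:A|B)=\mathrm I(R:A)$. For the stated POVMs, (2) implies $q+s\ge\mathrm H(C|B)$, as in Example 1. ∎

The entropic conditions in (b) and (c) are strict inequalities, so for a fixed measurement they define open sets of states. These sets can be nonempty. A Bell pair on $AB$, with $R$ of any dimension in a fixed pure state, satisfies (b) for the measurement of Example 2 with $d=2$. It satisfies (c) for the measurement of Example 1 with $k=4$.

**Remark 2. When Alice keeps her register:** In [3, Definition 1], Alice must also output the post-measurement register $A$. Part 1 of the proof of Theorem 2 applies with $A^n$ included in the target state. The state of $R^nA^nB^n$ is then pure given $C^n$, so $\mathrm H(E|B^nC^n)\ge0$ for every extension. Hence (1) is a valid converse for that task, and the rates of [3, Theorem 2] are optimal for it.

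**Remark 3. Regularization:** For the measurement with a single outcome the two tasks coincide, and Theorem 2 gives
$$\inf(q+s)=E_P^\infty(\Psi_{RB})-\mathrm H(B).$$
Here the entanglement of purification $E_P$ is the least $\mathrm H(BE)$ over extensions of $\Psi_{RB}$, and $E_P^\infty$ is its regularization [19]. Any formula for either full region therefore yields a formula for $E_P^\infty$. By the recent proofs that $E_P$ is not additive [20, 21], the definition of $\mathcal O$ cannot be restricted to $n=1$.

**Remark 4. The restriction in part 3:** Without feedback, $\mathcal O$ can be larger than the achievable region. Take $B$ trivial, a Bell pair on $RA$, and the measurement of Example 1 with $k=4$. Trivial $E$ gives $(1,1)\in\mathcal O$. Taking $CE$ to be an isometric image of $A$ gives $(2,-1)\in\mathcal O$. So $(3/2,0)\in\mathcal O$, while the converse of [2] without side information requires $q+s\ge2$.

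## Conclusion

We have found the least rate of shared randomness for measurement compression with quantum side information at the minimum communication rate, with and without feedback. It lies below $\mathrm H(C|RB)$ by the entropy of the part of Bob's output that he can resample unnoticed. The composition of compression and extraction from [3] attains this rate once the resampling step is added.

We have not determined the trade-off without feedback in the range $q>q_0$, $q+s\ge0$. There Lemma 2 gives an inner bound and Theorem 2 an outer bound, and it is natural to ask whether Lemma 2, applied to many copies, is tight. Our converse also assumes vanishing error and relies on a compactness argument. A strong converse is known for the communication cost [4], and it would be interesting to have one for the randomness cost, together with a one-shot form of Theorem 1.
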